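# Polynomial barriers for hyperbolic means: sharp asymptotic bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Sendov found a self-concordant barrier with parameter $O(m^2)$ for the hypograph of $p^{1/m}$, where $p$ is a hyperbolic polynomial of degree $m$. Their barrier is "polynomial": a positive combination of functions $-\log q$ with $q$ a polynomial. We show that for square-free $p$ the best parameter of a polynomial barrier for the hypograph is $(1+o(1))m^2/\log^2m$ as $m\to\infty$, uniformly in $p$. For the part of the hyperbolicity cone where $p>1$ it is asymptotically a quarter of this. For the geometric mean we also allow $k$ additional variables, where $1\le k=o(m)$: the best parameter of a polynomial barrier is then $(1+o(1))m^2/(k\log^2(m/k))$. Barriers outside this class attain parameter $O(m)$.

## 1. Introduction

**1. Polynomial barriers.** The iteration bounds of Nesterov and Nemirovskii [12] for interior point methods grow with the square root of a barrier parameter. We ask how small this parameter can be when the barrier is built from logarithms of polynomials.

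Let $Q$ be a nonempty open convex set in a finite-dimensional real space $E$. For a function $F$ on $Q$, write $F',F'',F'''$ for its derivatives at a given point along a given direction. A convex $C^3$ function $F$ is a *self-concordant barrier with parameter $\vartheta$* if, at all points and along all directions,

$$|F'''|\le 2(F'')^{3/2},\tag{1}$$

$$(F')^2\le\vartheta F'',\tag{2}$$

and $F$ tends to infinity at each boundary point of $Q$. We use the following facts from [12, Chap. 2].

- **(F1)** If $x\in Q$ and $x+h\notin Q$, then $F''\ge1$ at $x$ along $h$.
- **(F2)** Inequality (2) is equivalent to the concavity of $e^{-F/\vartheta}$.
- **(F3)** Composition with an affine map whose range meets $Q$ preserves barriers and their parameters. A sum of barriers is a barrier on the intersection of their domains, if this is nonempty, and the parameters add.
- **(F4)** On a cone, the identity $F(\lambda x)=F(x)-\vartheta\log\lambda$ and the other conditions imply (2). Such a barrier is called *normal*.

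We call a self-concordant barrier *polynomial* if it is a finite sum

$$F=-\sum_i c_i\log q_i,\tag{3}$$

where the $c_i$ are positive reals and the $q_i$ are polynomials, positive on $Q$. The number of terms and their degrees are unrestricted. The standard barriers of linear, second-order cone and semidefinite programming have this form. We write $\vartheta_{\rm pol}(Q)$ for the infimum of the parameters of polynomial barriers on $Q$.

**2. Hyperbolic means.** Let $p$ be a form of degree $m$ on $E$, with $p(d)>0$. It is *hyperbolic* in the direction $d$ if its restriction to every line parallel to $d$ is real-rooted. The component $C(p)$ of $\{p\ne0\}$ containing $d$ is then a convex cone, and $p$ is hyperbolic in every direction of $C(p)$ [6]. Hence for $x\in C(p)$ and $h\in E$ there are real numbers $t_i$ with

$$p(x+sh)=p(x)\prod_{i=1}^m(1+st_i).\tag{4}$$

The function $-\log p$ is a normal barrier on $C(p)$ with parameter $m$ [8]. Lewis and Sendov [11] studied the sets

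$$C_{>1}(p)=\{x\in C(p):p(x)>1\},\qquad H(p)=\{(x,t):x\in C(p),\ 0<t<p(x)^{1/m}\}.$$

The second is the *hypograph* of the *hyperbolic mean* $p^{1/m}$. For these sets they obtained the polynomial barriers

$$-m\log(p-1)\qquad\text{and}\qquad-400m\log(p-t^m)-400m^2\log t,$$

with parameters $m^2$ and $800m^2$. They emphasized that their approach needs no additional variables, unlike semidefinite formulations.

Throughout, logarithms are natural and

$$G(n)=\frac{n^2}{\log^2n}.$$

Theorem 1 shows that, for square-free $p$, the best parameters of polynomial barriers on the two sets are asymptotic to $G(m)/4$ and $G(m)$. Within this class, therefore, the bounds of [11] can be improved by a factor of order $\log^2m$ and no more. Theorem 2 determines asymptotically what $o(m)$ additional variables save for the geometric mean.

**3. Earlier work.** Barriers that are not polynomial can do much better. A remark of Nemirovski recorded in [11] points to the calculus of [12, Sect. 5.1]. Coey, Kapelevich and Vielma [4] show that $-\log((\det X)^{1/m}-t)-\log\det X$ is a barrier with parameter $m+1$. Adding $-\log t$ gives parameter $m+2$ on $H(\det)$, and by restriction on $H(x_1\cdots x_m)$. See also [14]. Lower bounds valid for all barriers, such as those of [9, 12, 13, 17], cannot exceed $m+2$ on these cones.

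The degree of the boundary is a known obstruction for polynomial barriers. Gouveia, Ito and Lourenço [7] use it to show that hyperbolic barriers on homogeneous cones need not be optimal. For our sets that degree is at most $m+1$. For formulations with additional variables, Wang [16] shows that the geometric mean requires at least $m/2$ three-dimensional second-order cones. We know of no earlier superlinear lower bound for polynomial barriers on these sets.

Several of our tools are classical. Inequality (5) below is of the kind obtained by balayage onto a half-line [15]. Passing to leading forms is standard in the study of logarithmic limit sets [1]. The construction in Theorem 2 adapts the tower of variables [2, Sect. 3.3]. Lifts that respect a symmetry group are studied in [5]; we assume no symmetry, and obtain it in a limit.

## 2. Main result

We need three lemmas. The first allows us to take limits of barriers.

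**Lemma 1.** *Let $-\sum_ic_i\log q_{i,\lambda}$ be polynomial barriers with parameter $\vartheta$ on sets $Q_\lambda$. Suppose the $q_{i,\lambda}$ have bounded degree and, after multiplication by positive scalars, converge to nonzero polynomials $q_i$ as $\lambda\to\infty$. Let $Q$ be nonempty, open and convex. Suppose each point of $Q$ is eventually in $Q_\lambda$, and each point outside $\operatorname{cl}Q$ is eventually outside $Q_\lambda$. Then $F=-\sum_ic_i\log q_i$ is a polynomial barrier on $Q$ with parameter $\vartheta$.*

*Proof.* The $q_i$ are nonnegative on $Q$. By (F2), the function $\prod q_i^{c_i/\vartheta}$ is concave there. It is not identically zero and $Q$ is open, so it is positive on $Q$. The derivatives of the barriers therefore converge on $Q$, which gives convexity, (1) and (2).

Likewise (F1) holds for $F$ whenever $x+h\notin\operatorname{cl}Q$. So the Hessian of $F$ is unbounded near each boundary point. Some $q_i$ must vanish at that point, and $F$ tends to infinity there. □

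Usually the $q_{i,\lambda}$ arise from a substitution $x_j\mapsto\lambda^{w_j}x_j$. The limit is then the *leading form*, consisting of the terms $x^\alpha$ for which $\langle w,\alpha\rangle$ is largest.

A *potential of mass at most $A$* is a function on $(0,\infty)$ given by a finite sum

$$\phi(u)=\text{const}-\sum_jc_j\log|e^u-z_j|,\qquad c_j>0,\quad\sum_jc_j\le A,\quad z_j\in\mathbb C\setminus(1,\infty).$$

The next lemma shows that a potential needs exponentially large mass to stay convex, in a quantitative sense, over a long interval.

**Lemma 2.** *Let $\phi$ be a potential of mass at most $A$, and put $\psi=-\phi'$.*

*(a) For $T>0$, each interval of length $T+1$ in $(0,\infty)$ contains a point where $\psi\le(1+3/T)A$.*

*(b) There is an absolute constant $L_0$ with the following property. If $b\ge0$, $L\ge b+L_0$, and $\phi''(u)\ge u^{-2}-L^{-2}$ for all $u>b$, then $e^{(L-b)/2}\le4AL^3$.*

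*Proof.* (a) Let the interval begin at $\log X$. For $X<x<2X$ we have $|e^Tx-z|\le e^T(|x-z|+2X)$, so

$$\int_{\log x}^{\log x+T}\psi\le\sum_jc_j\left(T+\log\Big(1+\frac{2X}{|x-z_j|}\Big)\right).$$

The average of each logarithm over $x\in(X,2X)$ is at most $2\int_0^{1/2}\log(1+2/r)\,dr<3$. So the left side is at most $(T+3)A$ for some $x$, which proves (a).

(b) We first show that, for every $\ell>0$,

$$\psi(\ell)\ge\frac1\pi\int_0^\infty\frac{\psi(\ell)-\psi(u)}{e^{u-\ell}-1}\sqrt{e^u-1}\,du.\tag{5}$$

By linearity we may take $\psi(u)=\operatorname{Re}\big(e^u/(e^u-z)\big)$. Put $x=e^u$, $y=e^\ell$, and let $\zeta=\sqrt{1-z}$ with $\operatorname{Re}\zeta\ge0$. The right side of (5) is the real part of

$$\frac{y}{y-z}\cdot\frac1\pi\int_1^\infty\Big(\frac1{x-z}-\frac1x\Big)\sqrt{x-1}\,dx=\frac{y(1-\zeta)}{y-z},$$

as the substitution $x=1+v^2$ shows. The two sides of (5) thus differ by the real part of $y\zeta/(y-1+\zeta^2)$. This number is zero if $\zeta=0$, and otherwise equals $y/(\zeta+(y-1)/\zeta)$, whose real part is nonnegative. This proves (5).

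Now put $\ell=L-1$, and apply (5) to the potential $\phi(b+\cdot)$ at the point $\ell-b$. We obtain

$$\psi(\ell)\ge\frac{e^{(\ell-b)/2}}{\pi}\int_b^\infty\frac{\psi(\ell)-\psi(u)}{u-\ell}\,w(u)\,du,\qquad w(u)=\frac{(u-\ell)\sqrt{1-e^{b-u}}}{2\sinh((u-\ell)/2)}.$$

Let $\bar u=\int uw/\int w$. As $\ell-b\to\infty$, dominated convergence gives $\int w\to\pi^2$ and $\bar u-\ell\to0$. Choose $L_0\ge3$ so large that $\int w\ge\pi\sqrt e$ and $\bar u\le L$.

The difference quotient above is the mean of $\phi''$ between $\ell$ and $u$, so it is at least $1/(u\ell)-1/L^2$. Jensen's inequality for $1/u$ now gives

$$\psi(\ell)\ge e^{(L-b)/2}\Big(\frac1{L(L-1)}-\frac1{L^2}\Big)\ge\frac{e^{(L-b)/2}}{L^3}.$$

On the other hand $\psi$ decreases on $(b,L)$, so part (a) with $T=1$ gives $\psi(\ell)\le4A$. □

**Lemma 3.** *Let $F$ be a polynomial barrier (3) on $Q$, and let $n'\ge n\ge2$ be integers.*

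*(a) Suppose $Q=(1,\infty)$, and the exponents within each $q_i$ are congruent modulo $n$. Put $\Delta_i=\deg q_i$. Then $\sum c_i\Delta_i\ge(\frac14-o(1))G(n)$.*

*(b) Suppose $Q=\{(s,t)>0:t^{n'}<s^n\}$, and the exponent vectors within each $q_i$ differ by integer multiples of $(n,-n')$. Let $\Delta_i$ be the common value of $\alpha+\beta n/n'$ over the monomials $s^\alpha t^\beta$ of $q_i$. Then $\sum c_i\Delta_i\ge(1-o(1))G(n)$.*

*The terms $o(1)$ depend only on $n$ and tend to zero as $n\to\infty$.*

*Proof.* Put $A=\sum c_i\Delta_i/n$. In case (b), let $\kappa=n/n'$ and $u=n\log s-n'\log t$. We can write

$$q_i=t^{\Delta_i/\kappa}e^{\alpha_iu/n}h_i(e^u),$$

where $\alpha_i\ge0$, the polynomial $h_i$ has no zero in $(1,\infty)$, and $\alpha_i+n\deg h_i\le\Delta_i$. Hence

$$F=\phi(u)-\frac{nA}{\kappa}\log t,$$

where $\phi$ is a potential of mass at most $A$. (The factors $e^{\alpha_iu/n}$ contribute mass at $z=0$.) Put $\psi=-\phi'$.

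Along the direction $(-s,\kappa t)$ we have $u'=-2n$ and $u''=-n(1-\kappa)$. For $0<\lambda<1$,

$$n\log(1-\lambda)-n'\log(1+\kappa\lambda)\le-2n\lambda-\tfrac12n(1-\kappa)\lambda^2\le-2n\lambda.$$

A step of length $u/(2n)$ in this direction therefore leaves $Q$, and (F1) gives

$$4n^2\phi''+n\big((1-\kappa)\psi+\kappa A\big)\ge4n^2/u^2.$$

In case (a), similarly, $F=\phi(u)$ with $u=n\log s$ and $\phi$ a potential of mass at most $A$. A step of length $u/n$ along $-s$ leaves $Q$, so $n^2\phi''+n\psi\ge n^2/u^2$.

With $\sigma=1$ in case (a) and $\sigma=2$ in case (b), we have shown that

$$\phi''(u)\ge\frac1{u^2}-\frac{M(u)}{\sigma^2n},\qquad M=\max\{\psi,A\}.\tag{6}$$

In particular $A>0$, and the locally Lipschitz function $M$ satisfies $M'\le M/n$ almost everywhere. Take $T=\sqrt{\log n}$. By Lemma 2(a),

$$M(u)\le KA\quad\text{for }u>T+1,\qquad K=(1+3/T)e^{(T+1)/n}=1+o(1).$$

Apply Lemma 2(b) with $b=T+1$ and $L^2=\sigma^2n/(KA)$. Since $AL^2\le4n$, either $L<b+L_0$ or $e^{(L-b)/2}\le16nL$. In both cases $L\le(2+o(1))\log n$. The result follows from $nA=\sigma^2n^2/(KL^2)$. □

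We can now prove matching upper and lower bounds.

**Theorem 1.** *For each $\epsilon>0$ there is an $m_0$ such that every hyperbolic polynomial $p$ of degree $m\ge m_0$ has the following properties.*

*(a) The cone $H(p)$ has a normal barrier with parameter at most $(1+\epsilon)G(m)$, and $C_{>1}(p)$ has a self-concordant barrier with parameter at most $(\frac14+\epsilon)G(m)$. Each has the form $-\log q$ for a single polynomial $q$.*

*(b) If $\nabla p$ is nonzero at some boundary point of $C(p)$, and in particular if $p$ is square-free, then*

$$\vartheta_{\rm pol}(H(p))\ge(1-\epsilon)G(m),\qquad\vartheta_{\rm pol}(C_{>1}(p))\ge(\tfrac14-\epsilon)G(m).$$

*Proof.* Steps 0–3 prove (a), and Step 4 proves (b). Put $\sigma=2$ for $H(p)$ and $\sigma=1$ for $C_{>1}(p)$.

**Step 0.** We choose a smooth model for the barrier. Fix $\delta\in(0,1)$ and a smooth nondecreasing function $\rho$ on $[0,\infty)$ such that

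$$\rho(v)=v/\sqrt2\ \text{ near }0,\qquad\rho(v)=1\ \text{ for }v\ge1+\delta,\qquad\max\rho'<1.$$

Implied constants may depend on these choices, but not on $m$ or $p$. Let $\Phi$ solve $\Phi''=\rho^{-2}-1$ on $(0,\infty)$ and vanish on $[1+\delta,\infty)$. Near zero, $\Phi(v)+2\log v$ is a quadratic polynomial. Define

$$L=\frac{2(1-\delta)}{1+\delta}\log m,\qquad N=\left\lceil\frac{(1+\delta)\sigma m}{L^2}\right\rceil,$$

and put $\phi(u)=\Phi(u/L)$, $\psi=-\phi'$ and $r(u)=L\rho(u/L)\le L$. Then

$$\phi''=r^{-2}-L^{-2},\qquad\phi'''=-2\rho'(u/L)\,r^{-3},\qquad0\le\psi=O(1/r).\tag{7}$$

**Step 1.** We find a polynomial $g$ of degree at most $N$, positive on $[0,1)$ and zero at $1$, such that

$$-\log g(e^{-u})=\phi(u)+\chi(u),\qquad\chi',\chi'',\chi'''=O(L^{-4})\ \text{ on }(0,\infty).\tag{8}$$

Consider

$$W(y)=(1-y^2)^{-2}\exp\big(-\phi(-\log y^2)\big).$$

It equals $(1-y^2)^{-2}$ when $|y|\le y_0:=m^{\delta-1}$. By the form of $\Phi$ near zero, $W$ extends to a smooth even function on $[-1,1]$, with $W>0$ and $1/W=O(L^2)$. Each of its derivatives with respect to $u=-\log y^2$ is bounded independently of $m$. Hence $W^{(j)}(y)=O(y_0^{-j})$ for each fixed $j$.

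Integrating by parts $j$ times in the Fourier coefficients of $W(\cos\theta)$, we see that the $n$th Chebyshev coefficient of $W$ is $O((ny_0)^{-j})$. The $n$th Chebyshev polynomial has $C^3[-1,1]$ norm $O(n^6)$. Truncating the series at degree $2N-4$ thus gives an even polynomial $g_0(y^2)$ whose $C^3$ distance from $W$ is $O(N^7(Ny_0)^{-j})$. Since $Ny_0\ge m^{\delta/2}$ for large $m$, a fixed choice of $j$ makes this distance $O(m^{-4})$.

The $C^3$ norm of $1/W$ is $O(L^8y_0^{-3})=O(m^3)$. So $g_0>0$ on $[0,1]$ for large $m$, and $\chi=-\log(g_0(y^2)/W(y))$ has $C^3$ norm $O(1/m)$. The same bound holds in the variable $u$, because $d/du=-(y/2)\,d/dy$. Therefore $g(w)=(1-w)^2g_0(w)$ satisfies (8).

**Step 2.** Define the form of degree $2mN$

$$q(x,t)=t^{mN}p(x)^Ng\big(t^m/p(x)\big).$$

It is positive on $H(p)$ and zero on the boundary. With $u=\log(p(x)/t^m)$,

$$F:=-\log q=\phi(u)+\chi(u)-N\log(t^mp(x)).$$

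When $\sigma=1$ we restrict $F$ to $t=1$. We verify convexity and (1).

Take a direction $(h,\tau t)$, with $\tau=0$ when $\sigma=1$. With $t_i$ as in (4), put

$$R=\sum_i(t_i-\tau)^2,\qquad S=\sum_it_i^2+m\tau^2.$$

Differentiation gives

$$u'=\sum_i(t_i-\tau),\qquad u''=-\sum_i(t_i^2-\tau^2)=-R-2\tau u',$$

$$u'''=2\sum_i(t_i^3-\tau^3)=2\sum_i(t_i-\tau)^3+6\tau R+6\tau^2u'.$$

In particular $|u''|\le S$, $|u'''|\le2S^{3/2}$ and $R\le2S$. By the Cauchy–Schwarz inequality, $(u')^2\le\sigma mS$. Set $a=|u'|/r$ and

$$M=a^2+\psi R+\big(NS-(u')^2/L^2\big).$$

The last bracket is at least $\delta NS/(1+\delta)$. If $M=0$, then $S=0$ and all the derivatives of $F$ vanish. Otherwise scale the direction so that $M=1$. Then

$$a^2+\psi R\le1,\qquad|u'|\le L,\qquad\psi|u'|=O(1),\qquad S,R,\tau^2=O(1/N).\tag{9}$$

In the rest of this step, $o(1)$ stands for $O(N^{-1/2}+L^{-1})$, uniformly in the point and the direction. By (8) and (9), the first three derivatives of $\chi(u)$ along the direction are $o(1)$. Hence

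$$F''=M+2\psi\tau u'+o(1)=1+o(1).$$

Next,

$$F'''=\phi'''(u')^3-3\phi''u'(R+2\tau u')-\psi u'''-2N\Big(\sum_it_i^3+m\tau^3\Big)+o(1).$$

By (7) and (9), each of $\phi''(u')^2\tau$, $\psi R^{3/2}$, $\psi\tau R$, $\psi\tau^2u'$ and $NS^{3/2}$ is $o(1)$. Therefore

$$|F'''|\le2\rho'(u/L)a^3+3aR/r+o(1).$$

Let $L$ be so large that $r(u)=u/\sqrt2$ for $u\le1$. If $u\ge1$, then $r\ge1/\sqrt2$, and so $|F'''|\le2\max\rho'+o(1)$. If $u\le1$, then $\rho'(u/L)=1/\sqrt2$ and $\psi=\sqrt2/r+O(1/L)$. In this case (9) gives

$$|F'''|\le\sqrt2\,a^3+\frac{3a(1-a^2)}{\sqrt2}+o(1)=\frac{3a-a^3}{\sqrt2}+o(1)\le\sqrt2+o(1).$$

Both bounds are below 2 by a fixed margin, so (1) holds for large $m$.

**Step 3.** If $\sigma=2$, then (F4) shows that $F$ is normal with parameter $2mN$. If $\sigma=1$, then (9) gives

$$|F'|=|(N+\psi-\chi')u'|\le NL+O(1),$$

so (2) holds with $\vartheta=(1+o(1))N^2L^2$. In either case the parameter is at most $(1+o(1))(1+\delta)^2\sigma^2m^2/L^2$. Taking $\delta$ small proves (a).

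**Step 4.** If $p$ is square-free, the set where $p$ and $\nabla p$ both vanish has codimension at least two. It cannot contain the boundary of $C(p)$.

So let $b$ be a boundary point with $\nabla p(b)\ne0$. For $v\in C(p)$ and $s>0$ we have $p(b+sv)>0$. Since $C(p)$ is open, we can therefore choose $v\in C(p)$ with $\langle\nabla p(b),v\rangle=1$. We have $-b\notin\operatorname{cl}C(p)$. Otherwise the real-rooted polynomial $p(b+sv)$ would have no nonzero root, and would equal $p(v)s^m$.

Substitute $x=\lambda x_1b+\lambda^{1-m}x_2v$ and let $\lambda\to\infty$. Then $p(x)\to x_1^{m-1}x_2$. The point $x$ lies in $C(p)$ when $x_1,x_2>0$. It is eventually outside $C(p)$ in each of these cases:

- $x_1<0$, since $x/\lambda\to x_1b$;
- $x_1>0>x_2$, since the limit of $p(x)$ is negative;
- $x_1=0>x_2$, since $-v\notin C(p)$.

By (F3) and Lemma 1, a polynomial barrier with parameter $\vartheta$ on either of our sets yields one on the corresponding set for $x_1^{m-1}x_2$. For the hypograph we apply Lemma 1 once more, scaling all three variables equally, to make the polynomials homogeneous.

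The exponent vectors within each polynomial now differ by integer multiples of $(m-1,1)$ when $\sigma=1$, and of $(m-1,1,-m)$ when $\sigma=2$. On setting $x_1=x_2=s$ we reach the corresponding case of Lemma 3, with $n=n'=m$. Along a ray, $e^{-F/\vartheta}$ grows with exponent $\sum c_i\Delta_i/\vartheta$. By (F2) this exponent is at most one, so Lemma 3 proves (b). □

## 3. Examples and applications

### 3.1. Examples

(a) The product $x_1\cdots x_m$, and more generally each elementary symmetric polynomial of degree $m$, is hyperbolic and square-free. So $\vartheta_{\rm pol}(H(p))\sim G(m)$ for these polynomials.

(b) The determinant of a symmetric $m\times m$ matrix is square-free. Thus

$$\vartheta_{\rm pol}\big(\{X\succ0:\det X>1\}\big)\sim\frac{m^2}{4\log^2m}.$$

(c) The polynomial $p=x_1^{m-1}x_2$ has nonzero gradient at $(1,0)$. Its hypograph is half of a three-dimensional power cone, and has a barrier with parameter at most 3 by [10]. Nevertheless $\vartheta_{\rm pol}(H(p))\sim G(m)$.

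(d) Some hypothesis is needed in Theorem 1(b). For $p=x^m$ on $\mathbb R$, the hypograph has the barrier $-\log t-\log(x-t)$.

### 3.2. Application: additional variables

A *lift* of $H(p)$ with $k$ additional variables is an open convex set $Q$ of points $(x,t,y)$, with $y\in\mathbb R^k$, whose projection to $(x,t)$ is $H(p)$. The set $Q$ need not be a cone. Let $\vartheta_k(m)$ be the infimum of $\vartheta_{\rm pol}(Q)$ over the lifts of $H(x_1\cdots x_m)$ with at most $k$ additional variables.

We use standard facts on semialgebraic sets [3]. The domain of a polynomial barrier is semialgebraic, since it is a component of the set where all the $q_i$ are positive. Products of vectors below are coordinatewise. We write $\lambda^\theta=(\lambda^{\theta_j})_j$ for a scalar $\lambda$, and $\xi^\omega=\prod_j\xi_j^{\omega_j}$ for a vector $\xi$. We include a proof of the following standard fact.

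**Lemma 4.** *Let the entries of $\theta\in\mathbb R^n$ be linearly independent over $\mathbb Q$. Consider the curves $\xi=g\lambda^\theta$, for $g\in\mathbb R^n_{++}$, as $\lambda\to\infty$.*

*(a) Given a semialgebraic set, either each of these curves is eventually inside it, or each is eventually outside it.*

*(b) A semialgebraic function $f$ on $\mathbb R^n_{++}$ has a limit in $[-\infty,\infty]$ along these curves, independent of $g$. If $f>0$, there is a unique $\omega\in\mathbb Q^n$ for which $f(\xi)/\xi^\omega$ has a finite positive limit.*

*Proof.* A nonzero polynomial is asymptotic to its unique term maximizing $\langle\alpha,\theta\rangle$. So its eventual sign does not depend on $g$, which proves (a). Applying (a) to the sets $\{f<c\}$ gives the limit in (b).

The function $f$ satisfies a nontrivial identity $\sum c_{\alpha j}\xi^\alpha f^j=0$. If $f>0$, all ratios of terms have limits. Since the sum is zero, some two terms have a ratio with finite nonzero limit. They involve different powers of $f$, because a nonconstant monomial tends to $0$ or $\infty$. This gives $\omega$, and the same observation gives uniqueness. □

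**Theorem 2.** *As $m/k\to\infty$, uniformly over integers $k\ge1$,*

$$\vartheta_k(m)=(1+o(1))\,\frac{m^2}{k\log^2(m/k)}.$$

*Proof.* Put $\mu=m/k$, so that the claimed value is $(1+o(1))kG(\mu)$.

**Step 0.** We prove the upper bound. Let

$$c=\lceil\sqrt\mu\rceil,\qquad k'=k-\lfloor2k/(c-1)\rfloor,\qquad n=\lceil m/k'\rceil=(1+o(1))\mu.$$

Pad the list $x_1,\dots,x_m$ with copies of $t$ to length $k'n$, and split it into $k'$ groups of size $n$. Require all variables to be positive, and require $y_j$ to be less than the geometric mean of group $j$.

Next place $y_1,\dots,y_{k'}$, followed by copies of $t$, at the leaves of a complete $c$-ary tree of the least sufficient positive height. Label the root by $t$. Label also by $t$ each node with only copies of $t$ below it, and give the other internal nodes new variables. Require the root and each new variable to be less than the geometric mean of its children.

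Chaining the inequalities and cancelling the padding gives $t^m<x_1\cdots x_m$. Conversely, if this holds, we can choose each additional variable slightly below its upper bound. So we have a lift.

There are fewer than $2k'/c^j$ new variables at height $j\ge1$, so there are at most $k$ additional variables in all. By Theorem 1(a) and (F3), the lift has a polynomial barrier with parameter at most

$$(1+o(1))k'G(n)+O\big((1+k/c)c^2\big)=(1+o(1))kG(\mu).$$

**Step 1.** For the lower bound, let $Q$ be a lift with a polynomial barrier (3) of parameter $\vartheta$. Call its ambient space $V$, and regard $x_l$ and $t$ as linear functionals on $V$.

Suppose $Q$ has a recession direction $v\ne0$ with $x(v)=0$. Then $t(v)=0$ too. Lemma 1, applied to the polynomials $q_i(\cdot+\lambda v)$, gives a polynomial barrier with parameter $\vartheta$ on $Q+\mathbb Rv$. Restricting to a hyperplane $y_j=0$ transverse to $v$ gives a lift with fewer variables. So we may assume there is no such $v$.

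For $\xi\in\mathbb R^m_{++}$, the sets

$$B_\xi=\{z\in\operatorname{cl}Q:x(z)\le\xi\}$$

are then compact, with nonempty interior. By compactness they have a common point, at which $x=0$ and $t=0$. After translating $y$ we may take this point to be the origin.

**Step 2.** We pass to a barrier with the scaling symmetries of the geometric mean. Fix $\theta\in\mathbb R^m$ as in Lemma 4, and define norms on $V^*$ by $\|\ell\|_\xi=\max_{B_\xi}|\ell|$. For $\ell\ne0$, let $\omega(\ell)\in\mathbb Q^m$ be the exponent that Lemma 4(b) assigns to $\xi\mapsto\|\ell\|_\xi$.

These norms are nondecreasing in $\xi$. Also $\|\ell\|_{c\xi}\le c\|\ell\|_\xi$ for $c\ge1$, because $0\in\operatorname{cl}Q$. Comparing the curves $g\lambda^\theta$ for different $g$ gives

$$\omega(\ell)\ge0,\qquad|\omega(\ell)|\le1,\tag{10}$$

where $|\cdot|$ is the sum of the entries. Since $Q$ is a lift, $\omega(x_l)$ is the unit vector $e_l$, and $\omega(t)=\bar\omega:=(1/m,\dots,1/m)$.

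The subspaces $\{\ell:\|\ell\|_{\lambda^\theta}=O(\lambda^\nu)\}$, for real $\nu$, form a finite chain. Choosing a complement of each in the next gives a decomposition $V^*=\bigoplus V_\omega^*$ in which each nonzero $\ell\in V^*_\omega$ has $\omega(\ell)=\omega$. We can arrange that $x_l\in V^*_{e_l}$ and $t\in V^*_{\bar\omega}$. Call the indices $\omega$ *weights*. Let $V=\bigoplus V_\omega$ be the dual decomposition, and for $g\in\mathbb R^m_{++}$ let $T_g$ multiply $V_\omega$ by $g^\omega$.

The sets $T_\xi^{-1}B_\xi$ stay bounded along each curve $\xi=g\lambda^\theta$. By Lemma 4(b) their support functions converge. So they converge in the Hausdorff metric to a compact convex set $B\ni0$, independent of $g$.

We claim that $B$ has nonempty interior. For $g\le\mathbf1$, the inclusion $B_{g\xi}\subset B_\xi$ gives $T_gB\subset B$. The annihilator of $B$ is therefore the sum of its intersections with the spaces $V_\omega^*$. But for nonzero $\ell\in V^*_\omega$,

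$$\max_B|\ell|=\lim\xi^{-\omega}\|\ell\|_\xi>0.$$

The annihilator is thus zero, which proves the claim.

Let $Q'$ be the interior of the convex set of points $z$ such that $T_{\lambda^\theta}z\in Q$ eventually. It contains $\operatorname{int}B$, and by Lemma 4(a) it is invariant under every $T_g$. Its points still satisfy $x>0$ and $0<t<(x_1\cdots x_m)^{1/m}$. By Lemmas 4(a) and 1, the leading forms of the $q_i$ give a polynomial barrier on $Q'$ with parameter $\vartheta$. We keep the names $q_i$ and $F$. The independence of the entries of $\theta$ gives vectors $a_i\ge0$ with

$$q_i(T_gz)=g^{a_i}q_i(z).$$

Put $a=\sum c_ia_i$. At the point $T_{\lambda\mathbf1}z$, the concave function $e^{-F/\vartheta}$ is proportional to $\lambda^{|a|/\vartheta}$. By (10) this point has norm $O(\lambda)$. Hence $|a|\le\vartheta$.

**Step 3.** We reduce to one coordinate for each weight. Let $\Omega$ be the set of nonzero weights, which has at most $m+k+1$ elements. Fix $z=\sum z_\omega\in Q'$ with $x(z)=\mathbf1$, and define

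$$P=\Big\{s\in\mathbb R^\Omega_{++}:z_0+\sum_{\omega\in\Omega}s_\omega z_\omega\in Q'\Big\}.$$

(If zero is not a weight, take $z_0=0$.) Pull back the barrier and add the terms $-\log s_\omega$, counting each as a further $q_i$ with $c_i=1$ and $a_i=\omega$. This gives a polynomial barrier on $P$ such that

$$\sum_\omega\alpha_\omega\omega=a_i\quad\text{for each monomial }s^\alpha\text{ of }q_i,\tag{11}$$

and the new sum $a=\sum c_ia_i$ satisfies

$$|a|\le\vartheta+m+k+1.\tag{12}$$

Abbreviate the index $e_l$ to $l$, and denote the unit vectors of $\mathbb R^\Omega$ by $\iota_\omega$. The set $P$ contains every point $(g^\omega)_\omega$, so $0\in\operatorname{cl}P$. Letting $g_l$ alone tend to infinity, and using (10), shows that $\iota_l$ is a recession direction of $P$. Also $s_1\cdots s_m>(t(z)s_{\bar\omega})^m$ on $P$. Hence each nonempty fibre of $P$ in the direction $\iota_l$ is a half-line with positive endpoint.

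Choose $\eta\in\mathbb R^\Omega$, with entries independent over $\mathbb Q$, close to $(\|\omega\|^2)_\omega$, where the norm is Euclidean. We claim that

$$\text{for each }s>0,\quad s\lambda^\eta\in P\ \text{ eventually.}\tag{13}$$

For $\omega\in\Omega$ and $K>0$, consider the point

$$K\lambda^{\eta_\omega-2\|\omega\|^2}\big(\lambda^{2\langle\omega,\omega'\rangle}\big)_{\omega'\in\Omega}.$$

It is a point of $P$ times a scalar tending to zero, so it is eventually in $P$. After coordinatewise division by $\lambda^\eta$ it tends to $K\iota_\omega$, since the exponent in each coordinate $\omega'\ne\omega$ is close to $-\|\omega-\omega'\|^2$. For large $K$, the point $s$ is interior to the simplex with vertices $0$ and the $K\iota_\omega$. This proves (13).

**Step 4.** For each $l\in\{1,\dots,m\}$ we find a limit of $P$ defined by one binomial inequality. Write $s=(s_l,\hat s)$. Let $f(\hat s)>0$ be the endpoint of the fibre over $\hat s$, with $f(\hat s)=1$ if the fibre is empty. By Lemma 4(b), there are $c>0$ and a rational vector $\beta$ such that

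$$f(\hat s\lambda^{\hat\eta})\sim c\,\hat s^\beta\lambda^{\langle\beta,\hat\eta\rangle}\qquad\text{for all }\hat s>0.$$

Substitute $(c\lambda^{\langle\beta,\hat\eta\rangle}s_l,\ \hat s\lambda^{\hat\eta})$ for $s$. By (13), the convex set of points eventually mapped into $P$ has interior

$$\{s>0:s_l>\hat s^\beta\}=\{s>0:s^\gamma>1\}.\tag{14}$$

Here $\gamma$ is the primitive integer vector that is a positive multiple of $(1,-\beta)$, so $\gamma_l>0$. By Lemma 1 the leading forms give a polynomial barrier on (14). They still satisfy (11). Within each of them the exponent vectors differ by integer multiples of $\gamma$, because the entries of $\hat\eta$ are independent.

One of these polynomials vanishes at the boundary point $\mathbf1$, so it has at least two terms. By (11),

$$\gamma\in\Lambda:=\Big\{\nu\in\mathbb R^\Omega:\sum_\omega\nu_\omega\omega=0\Big\},\qquad\dim\Lambda\le k+1.$$

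It follows that $\gamma$ has a negative entry. It has only one, since otherwise (14) would have a nonconvex section $\{(s,t)>0:s^it^j<1\}$ with $i,j>0$. Write this entry as $\gamma_{\omega^*}=-n'$. Then

$$n'\omega^*=\sum_{\omega\ne\omega^*}\gamma_\omega\omega,\qquad\gamma_\omega\ge0\ \text{ for }\omega\ne\omega^*.\tag{15}$$

In particular $\omega^*_l\ge1/n'$. Since $\omega^*\ne e_l$, the weight $\omega^*$ is not a unit vector. Thus $\gamma_1,\dots,\gamma_m\ge0$.

**Step 5.** Fix $\epsilon\in(0,1)$. Choose $n_0\ge3$ so that the bound in Lemma 3(b) is at least $(1-\epsilon)G(n)$ for $n\ge n_0$, and assume $m\ge n_0$. For $I\subset\{1,\dots,m\}$, write $a(I)$ and $\omega(I)$ for the sums of the entries indexed by $I$. We prove two estimates for each vector $\gamma$ from Step 4:

$$a(I)\ge(1-\epsilon)G(|I|)\quad\text{if }|I|\ge n_0\text{ and }\gamma_j>0\text{ for all }j\in I,\tag{16}$$

$$|a|\ge(1-\epsilon)G(m)\quad\text{if }\omega^*=\bar\omega.\tag{17}$$

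For (16), restrict the barrier on (14) to a plane. Set the coordinates indexed by $I$ equal to a scalar $s$, the coordinate $\omega^*$ equal to $t$, and the others equal to 1. Put $n=\sum_{j\in I}\gamma_j\ge|I|$. By (15) and (10), $n/n'\le\omega^*(I)\le1$. So Lemma 3(b) applies, and (11) gives

$$\Delta_i=\sum_{j\in I}\alpha_j+\frac n{n'}\alpha_{\omega^*}\le\sum_\omega\alpha_\omega\,\omega(I)=a_i(I).$$

Since $G$ increases on $[3,\infty)$, this proves (16).

For (17), note that $1/m=\omega^*_l\ge1/n'$, so $n'\ge m$. This time set every coordinate with $\gamma_\omega>0$ equal to $s$, and let $n$ be the sum of these $\gamma_\omega$. Convexity of the section $\{(s,t)>0:t^{n'}<s^n\}$ forces $n\le n'$. But (15) and (10) give $n'=\sum_{\gamma_\omega>0}\gamma_\omega|\omega|\le n$. Hence $n=n'$, and $|\omega|=1$ whenever $\gamma_\omega\ne0$. Now (11) gives $\Delta_i\le|a_i|$, and Lemma 3(b) proves (17).

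**Step 6.** Among the vectors from Step 4, choose a minimal family $\gamma^1,\dots,\gamma^r$ such that each index in $\{1,\dots,m\}$ is positive in some member. By minimality, each member is positive at one of these indices where all the others vanish. The family is therefore linearly independent, and $r\le k+1$.

Suppose $r=k+1$. The family is then a basis of $\Lambda$. The vector $\sum_{l=1}^m\iota_l-m\iota_{\bar\omega}$ lies in $\Lambda$, and the indices just mentioned show that its coefficients in this basis are positive. So some member is negative at $\bar\omega$. By (17),

$$|a|\ge(1-\epsilon)G(m)\ge(1-\epsilon)kG(\mu)$$

for large $\mu$, since $G(n)/n$ increases for $n\ge e^2$.

Suppose instead that $r\le k$. Partition $\{1,\dots,m\}$ into $k$ sets, some possibly empty, on each of which some member of the family is positive. The function $G$ is convex on $(1,\infty)$. Since $\mu G'(\mu)\sim2G(\mu)$, its tangent at $\mu$ is negative on $[0,n_0]$ for large $\mu$. By (16) and $a\ge0$, every part $I$ therefore satisfies

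$$a(I)\ge(1-\epsilon)\big(G(\mu)+G'(\mu)(|I|-\mu)\big).$$

Summing over the parts gives $|a|\ge(1-\epsilon)kG(\mu)$ again.

Finally $m+k+1=o(kG(\mu))$, so (12) completes the proof. □

*Note 1.* Theorems 1 and 2 show that a single additional variable gives no asymptotic gain for the geometric mean. They also show that a polynomial barrier with parameter $O(m)$ requires $\Omega(m)$ additional variables. The tower of variables [2] achieves both orders at once.

*Note 2.* The lower bound of Theorem 2 also holds for $H(\det)$, by restriction to diagonal matrices. It holds for the elementary symmetric polynomials of degree $m$ as well, by setting all but $m$ variables to zero.

## 4. Relationship with the result of Lewis and Sendov

Lewis and Sendov use the complex roots of $s^3-1$ to show that their barrier need not be an affine restriction of a hyperbolic barrier [11, Sect. 4]. Lemmas 2 and 3 measure what such roots cost. After the reduction in Step 4 of the proof of Theorem 1, the zeros of each polynomial are invariant under rotation by $2\pi/m$, and inequality (5) limits the convexity they can supply.

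Inequality (5) depends on the positivity of the coefficients $c_i$ in (3), and the lower bounds fail without it. To see this, repeat the construction of Theorem 1 with $\delta=1/2$ and $\sigma=2$, but take $N$ to be a large fixed integer and $L=\sqrt{3m/N}$. If the degree of $g$ is unrestricted, then (8) can be arranged by polynomial approximation of $W$ in $C^3[-1,1]$. The estimates of Step 2 use only (7), (8), the inequality $NL^2\ge(1+\delta)\sigma m$, and the fact that $N$ and $L$ are large. Since $g$ is bounded on $[0,1]$ and $g(1)=0$, the function

$$-\log\Big(t^{mN}p(x)^Ng\big(t^m/p(x)\big)\Big)$$

still tends to infinity at the boundary. For every hyperbolic $p$ of sufficiently large degree, it is therefore a normal barrier on $H(p)$ with parameter $2mN=O(m)$.

Clearing the denominator writes this function in the form (3) with one negative coefficient, belonging to the polynomial $p$. For square-free $p$, the nearly quadratic parameter is thus forced by the positivity of the coefficients in (3), a property that the barriers of [11] have.
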